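# A DIRECT PROOF OF THE CONVERGENCE OF THE VISCOSITY APPROXIMATION METHOD FOR ACCRETIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Altwaijry, Alzughaibi and Chebbi proved that the viscosity approximation method converges strongly for an accretive operator that has a zero and satisfies a range condition, in a uniformly convex Banach space with a uniformly Gâteaux differentiable norm. The viscosity parameters tend to zero and have divergent sum, and the resolvent parameters stay away from zero. We give a short, self-contained proof under the same hypotheses. The limit is found as the asymptotic center of the iterates for the weights that the iteration itself generates. Convergence then follows from one inequality, without Reich's theorem and without subsequences or case distinctions.

**Keywords.** Accretive operator; Asymptotic center; Banach space; Resolvent; Viscosity approximation method.

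## 1. INTRODUCTION

Let $A$ be an accretive operator in a real Banach space $X$ with $A^{-1}0\neq\emptyset$, and let $C$ be a closed convex set with $\overline{D(A)}\subset C\subset R(I+\lambda A)$ for all $\lambda>0$. Given a contraction $f:C\to C$, the viscosity approximation method (VAM) of Moudafi [1] and Xu [2] seeks a zero of $A$ through the iteration

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)J^A_{\lambda_n}x_n,\qquad x_0\in C,\tag{1.1}$$

where $J^A_\lambda=(I+\lambda A)^{-1}$. Its limit is described by an implicit scheme. For a nonexpansive $T:C\to C$, here a resolvent of $A$, and $t\in(0,1)$, define $z_t\in C$ and, when the strong limit exists, $Q(f)$ by

$$z_t=tf(z_t)+(1-t)Tz_t,\qquad Q(f)=\lim_{t\to0}z_t.\tag{1.2}$$

The main theorem of Xu, Altwaijry, Alzughaibi and Chebbi is the following.

**Theorem 1.1.** [3, Theorem 3.1] *Let $X$ be uniformly convex with a uniformly Gâteaux differentiable norm, and let $A$, $C$, $f$ be as above. Suppose that*

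- ($\alpha$) *$\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- ($\lambda$) *$\inf_n\lambda_n>0$.*

*Then the sequence (1.1) converges strongly to $Q(f)\in A^{-1}0$.*

Aoyama and Toyoda [4] had proved the case of constant $f$. The general case also follows from their later result [5, Corollary 4.9], which uses Suzuki's reduction [6] to constant $f$. Their argument was made quantitative in uniformly convex and uniformly smooth spaces by Kohlenbach [7], and carried over to CAT(0) spaces by Sipoş [8].

All the proofs of Theorem 1.1 known to us pass through three stages.

1. The candidate limit is taken from Reich's theorem [9] on the convergence of $z_t$, or from its extensions [2, 10].
2. Approximate fixed points $u_n$ are compared with $z_t$, and the limits in $n$ and $t$ are interchanged, to obtain $\limsup_n\langle f(p)-p,J(u_n-p)\rangle\le0$ for $p=Q(f)$; compare [11].
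3. The iterates are not yet known to be approximate fixed points. So special subsequences are selected, by the lemma of Maingé [12] or that of Saejung and Yotkaew [13], and stage 2 is applied to them.

Our purpose is to replace the three stages by one minimization. We apply the asymptotic center argument to the iterates themselves, after averaging with the weights produced by the recursion. The curve $z_t$ plays no part in the convergence proof. It appears afterwards only because $Q(f)$ is defined through it, and the existence of $Q(f)$ then follows from the same lemma.

Section 2 collects elementary facts and defines the weighted mean. Section 3 proves Theorem 1.1. Section 4, which is not needed for that proof, applies the argument to the split method of [3]. Section 5 concludes.

## 2. PRELIMINARIES

Throughout, $X$ is uniformly convex with a uniformly Gâteaux differentiable norm. A *modulus* is a nondecreasing function $[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$.

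**2.1. Convexity and smoothness.** We use the two hypotheses on $X$ in their standard forms. By uniform convexity [14, Theorem 2], for each $R>0$ there is a modulus $\phi$ such that

$$\Big\|\frac{a+b}2\Big\|^2+\phi(\|a-b\|)\le\frac{\|a\|^2+\|b\|^2}2,\qquad\|a\|,\|b\|\le R.\tag{2.1}$$

The duality map $J:X\to X^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. It is the Gâteaux derivative of $\frac12\|\cdot\|^2$ and is norm-to-weak\* uniformly continuous on bounded sets [15]. Integrating along a segment gives, for fixed $h\in X$ and uniformly for $x$ in a bounded set,

$$\|x-th\|^2=\|x\|^2-2t\langle h,Jx\rangle+o(t)\qquad(t\to0).\tag{2.2}$$

**2.2. Accretive operators.** Accretivity of $A$ means that

$$\|y-y'\|\le\|y-y'+c(v-v')\|\qquad(v\in Ay,\ v'\in Ay',\ c>0).\tag{2.3}$$

Thus each resolvent is a nonexpansive self-map of $C$ with fixed point set $A^{-1}0$.

Let $x\in C$ and $y=J^A_\mu x$, so that $v=(x-y)/\mu\in Ay$. If $z\in A^{-1}0$, then (2.3) with $c=\mu/2$ gives $\|y-z\|\le\|\frac12(x+y)-z\|$. By (2.1), with $\psi=2\phi$,

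$$\|y-z\|^2+\psi(\|x-y\|)\le\|x-z\|^2\qquad\text{whenever }\|x-z\|\le R.\tag{2.4}$$

This is the familiar strong nonexpansiveness of resolvents [16]. Taking instead $y'=J^A_\lambda y$, $v'=(y-y')/\lambda$ and $c=\lambda$ in (2.3), we get

$$\|y-J^A_\lambda y\|\le\lambda\|v\|\le\|x-y\|\qquad(0<\lambda\le\mu).\tag{2.5}$$

**2.3. Means of real sequences.** An *upper mean* is a monotone, subadditive, positively homogeneous functional $L$ on bounded real sequences that assigns to each convergent sequence its limit. We write its values as $L(a_n)$. The upper limit is an example. If $0\le a_n\le M$ and $\psi$ is a modulus, then

$$L(\psi(a_n))=0\quad\Longrightarrow\quad L(a_n)=0,\tag{2.6}$$

because $a_n\le\varepsilon+M\psi(a_n)/\psi(\varepsilon)$ for every $\varepsilon>0$.

Let $\beta_n\in(0,1]$ satisfy $\beta_n\to0$ and $\sum_n\beta_n=\infty$. For any real sequence $a$, put

$$m_0(a)=0,\qquad m_{n+1}(a)=(1-\beta_n)m_n(a)+\beta_na_n.$$

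For $k<n$, the weight of $a_k$ in $m_n(a)$ is $\beta_k\prod_{k<j<n}(1-\beta_j)$. Each weight is nonnegative and tends to $0$ as $n\to\infty$. The weights sum to $1-\pi_n$, where $\pi_n=\prod_{j<n}(1-\beta_j)\to0$. Hence

$$L_\beta(a_n):=\limsup_{n\to\infty}m_n(a)$$

defines an upper mean. The next lemma comes from solving the recursion in Xu's lemma [17, Lemma 2.5], with no sign assumption on $a_n$.

**Lemma 2.1.** *Let $s_n\ge0$, $e_n\ge0$ and $a_n$ be bounded sequences with*

$$s_{n+1}+e_n\le(1-\beta_n)s_n+\beta_na_n,\qquad n\ge0.$$

*Then* (i) $\limsup_ns_n\le L_\beta(a_n)$, (ii) $L_\beta(-a_n)\le0$, *and* (iii) $L_\beta(e_n)=0$.

*Proof.* Write $e/\beta$ for the sequence $(e_n/\beta_n)$. Induction gives

$$s_n+m_n(e/\beta)\le m_n(a)+\pi_ns_0.$$

Both terms on the left are nonnegative, which proves (i) and (ii). For $\varepsilon>0$ we have $e_k\le\varepsilon e_k/\beta_k$ for all large $k$. So $m_n(e)\le\varepsilon m_n(e/\beta)+o(1)$, and $L_\beta(e_n)\le\varepsilon L_\beta(a_n)$. This proves (iii). □

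## 3. VISCOSITY APPROXIMATION METHOD

Let $\alpha\in[0,1)$ be the contraction constant of $f$, and put

$$h(z)=\frac{f(z)-z}{1-\alpha}.$$

We first isolate the minimization.

**Lemma 3.1.** *Let $K$ be a bounded closed convex set with $f(K)\subset K$, and let $T:K\to K$ be nonexpansive. Suppose that a sequence $\{u_n\}\subset K$ and an upper mean $L$ satisfy*

- (a) $L(\|u_n-Tu_n\|)=0$;
- (b) $L\big(\|u_n-z\|^2-2\langle h(z),J(u_n-z)\rangle\big)\le0$ *for every $z\in Fix(T)$.*

*Then $L(\|u_n-p\|)=0$ for some $p\in Fix(T)$.*

*Proof.* Fix $R>\operatorname{diam}K$. The function $\Phi(z)=L(\|u_n-z\|^2)$ is $2R$-Lipschitz on $K$, and (2.1) gives

$$\phi(\|z-z'\|)\le\tfrac12\Phi(z)+\tfrac12\Phi(z')-\inf_K\Phi,\qquad z,z'\in K.$$

So minimizing sequences are Cauchy, and $\Phi$ has a unique minimizer $p\in K$. Since

$$\|u_n-Tp\|^2\le\|u_n-p\|^2+2R\|u_n-Tu_n\|,$$

(a) gives $\Phi(Tp)\le\Phi(p)$. Hence $Tp=p$.

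For $0<t\le1-\alpha$, the point $p+th(p)$ lies on the segment $[p,f(p)]\subset K$. By (2.2), uniformly in $n$,

$$\|u_n-p-th(p)\|^2=(1-t)\|u_n-p\|^2+t\big(\|u_n-p\|^2-2\langle h(p),J(u_n-p)\rangle\big)+o(t).$$

Applying $L$ and using (b), we find

$$\Phi(p)\le\Phi(p+th(p))\le(1-t)\Phi(p)+o(t).$$

Thus $\Phi(p)=0$, and (2.6) finishes the proof. □

We now prove Theorem 1.1, including the existence of $Q(f)$.

**Theorem 3.1.** *Under the hypotheses of Theorem 1.1, the sequence (1.1) converges strongly to a point $p\in A^{-1}0$. For every resolvent $T$ of $A$, the limit $Q(f)$ in (1.2) exists and equals $p$. Moreover,*

$$\langle f(p)-p,J(z-p)\rangle\le0,\qquad z\in A^{-1}0.\tag{3.1}$$

*Proof.* Fix $w\in A^{-1}0$ and $r>\max\{\|x_0-w\|,\|h(w)\|\}$. Put $R=2r$ and

$$K=\{x\in C:\|x-w\|\le r\}.$$

Every resolvent maps $K$ into itself. So does $f$, because $\|f(x)-w\|\le\alpha r+(1-\alpha)\|h(w)\|\le r$ on $K$. Hence $x_n$ and $y_n:=J^A_{\lambda_n}x_n$ lie in $K$. Set $\beta_n=(1-\alpha)\alpha_n$ and $\psi_n=\psi(\|x_n-y_n\|)$, with $\psi$ from (2.4).

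*The inequality.* Let $z$ be any zero of $A$ in $K$, and let $s_n=\|x_n-z\|^2$. Apply the functional $2J(x_{n+1}-z)$ to

$$x_{n+1}-z=\alpha_n(f(x_n)-f(z))+(1-\alpha_n)(y_n-z)+\beta_nh(z).$$

By $2ab\le a^2+b^2$ and (2.4),

$$2s_{n+1}\le\alpha\alpha_n(s_n+s_{n+1})+(1-\alpha_n)(s_n-\psi_n+s_{n+1})+2\beta_n\langle h(z),J(x_{n+1}-z)\rangle.$$

Since $\alpha\alpha_n+1-\alpha_n=1-\beta_n$, this reads

$$s_{n+1}+(1-\alpha_n)\psi_n\le(1-\beta_n)s_n+\beta_n\big(2\langle h(z),J(x_{n+1}-z)\rangle-\|x_{n+1}-z\|^2\big).\tag{3.2}$$

*Convergence.* We apply the three parts of Lemma 2.1 to (3.2). In Lemma 3.1, take $u_n=x_{n+1}$, $L=L_\beta$ and $T=J^A_\lambda|_K$, where $\lambda=\inf_n\lambda_n$.

Part (ii) is exactly hypothesis (b). Part (iii), with $z=w$, gives $L_\beta(\psi_n)=0$, since $\alpha_n\psi_n\to0$. Hence $L_\beta(\|x_n-y_n\|)=0$ by (2.6). By (2.5),

$$\|x_{n+1}-Tx_{n+1}\|\le2\|x_{n+1}-y_n\|+\|y_n-Ty_n\|\le2R\alpha_n+\|x_n-y_n\|,$$

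so (a) holds too. Lemma 3.1 therefore yields a zero $p\in K$ with $L_\beta(\|x_{n+1}-p\|)=0$. Part (i), with $z=p$, now gives

$$\limsup_{n\to\infty}\|x_n-p\|^2\le2\|h(p)\|\,L_\beta(\|x_{n+1}-p\|)=0.$$

*Identification of the limit.* Let $T$ be any resolvent of $A$. The contraction $tf+(1-t)T$ preserves $K$, so $z_t\in K$ and $\|z_t-Tz_t\|\le Rt$. For $z\in A^{-1}0$, nonexpansiveness gives $\langle z_t-Tz_t,J(z_t-z)\rangle\ge0$. Also $t(f(z_t)-z_t)=(1-t)(z_t-Tz_t)$, and $f$ is an $\alpha$-contraction. Therefore

$$0\le\langle h(z_t),J(z_t-z)\rangle\le\langle h(z),J(z_t-z)\rangle-\|z_t-z\|^2.\tag{3.3}$$

Thus, for every sequence $t_n\to0$, Lemma 3.1 applies to $u_n=z_{t_n}$ with $L=\limsup$, and shows that $\{z_{t_n}\}$ converges to a zero in $K$. Consequently $p':=Q(f)$ exists and lies in $K\cap A^{-1}0$. Letting $t\to0$ in the first inequality of (3.3) proves (3.1) with $p'$ in place of $p$.

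Finally, take $z=p'$ in hypothesis (b), verified above for $u_n=x_{n+1}$. Since $x_n\to p$, we get

$$\|p-p'\|^2\le2\langle h(p'),J(p-p')\rangle\le0.$$

Hence $p=Q(f)$. □

**Remark 3.1.** For constant $f\equiv u$, (3.1) is the inequality that characterizes $u\mapsto Q(u)$ as the unique sunny nonexpansive retraction of $C$ onto $A^{-1}0$ [18, Chapter 1, Lemma 13.1].

**Remark 3.2.** The fixed point property of asymptotic centers is due to Edelstein [19]. Moving such a center towards the anchor is the idea behind the proofs of Reich's theorem by Reich [9], Takahashi and Ueda [10], and Morales [20]. Kohlenbach and Sipoş [21] obtain the center from (2.1), as we do. These authors treat the implicit curve, and Lemma 3.1 adapts their argument.

What we believe to be new is the application of this argument to the explicit iteration through $L_\beta$. It rests on two observations. First, (3.2) holds for every zero in $K$ with the same weights, so the limit need not be known beforehand. Second, keeping the term $-\|x_{n+1}-z\|^2$ inside the bracket in (3.2) gives precisely hypothesis (b), which forces the asymptotic radius to vanish.

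## 4. SPLIT VISCOSITY APPROXIMATION METHOD

The same proof gives the splitting theorem of [3], whose case of constant $f$ is due to López, Martín-Márquez, Wang and Xu [22]. In this section $X$ is uniformly convex and $q$-uniformly smooth, with $1<q\le2$. By [14] there is $\kappa_q>0$ such that

$$\|x+y\|^q\le\|x\|^q+q\langle y,J_qx\rangle+\kappa_q\|y\|^q,\qquad x,y\in X,\tag{4.1}$$

where $J_qx=\|x\|^{q-2}Jx$ and $J_q0=0$. Let $B$ be $m$-accretive, and let $A:X\to X$ satisfy

$$\langle Ax-Ax',J_q(x-x')\rangle\ge\nu\|Ax-Ax'\|^q$$

for some $\nu>0$ and all $x,x'$. Put $F_\mu=I-\mu A$, $T_\mu=J^B_\mu F_\mu$ and $\Lambda=(\nu q/\kappa_q)^{1/(q-1)}$.

**Theorem 4.1.** (cf. [3, Theorem 4.2]) *In this setting, suppose that $S=(A+B)^{-1}0\ne\emptyset$, that $f:X\to X$ is a contraction, and that $(\alpha)$ holds. Let $\lambda_n>0$ satisfy $0<\liminf_n\lambda_n\le\limsup_n\lambda_n<\Lambda$. Then the sequence*

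$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_{\lambda_n}x_n,\qquad x_0\in X,$$

*converges strongly to the point $Q(f)\in S$ given by (1.2) with $T=T_\mu$, for any $\mu\in(0,\Lambda)$.*

*Proof.* Discarding finitely many terms, we may assume that $\lambda_n\in[\lambda,\bar\lambda]\subset(0,\Lambda)$. As in [22], (4.1) gives

$$\|F_\mu x-F_\mu x'\|^q\le\|x-x'\|^q-\mu(\nu q-\kappa_q\mu^{q-1})\|Ax-Ax'\|^q.\tag{4.2}$$

So $T_\mu$ is nonexpansive for $0<\mu<\Lambda$, and $Fix(T_\mu)=S$ by the definition of $J^B_\mu$. The only other properties of resolvents used in Theorem 3.1 were (2.4) and (2.5), and a constant factor in (2.5) is harmless. We check their analogues for $y=T_\mu x$ with $\mu\in[\lambda,\bar\lambda]$.

We have $(x-y)/\mu-Ax\in By$, and similarly for $T_\lambda x$. Applying (2.3) to $B$ with $c=\lambda$ gives $\|y-T_\lambda x\|\le(1-\lambda/\mu)\|x-y\|$. Hence $\|y-T_\lambda y\|\le2\|x-y\|$.

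Next let $z\in S$ with $\|x-z\|\le R$. Put $v=F_\mu x-F_\mu z$ and $\Delta=\|x-z\|^2-\|y-z\|^2$, and note that $\|y-z\|\le\|v\|\le\|x-z\|$. Accretivity of $B$ gives $\|y-z\|\le\frac12\|v+y-z\|$. Therefore (2.1) and (4.2), with $\sigma=\lambda(\nu q-\kappa_q\bar\lambda^{q-1})>0$, yield

$$2\phi(\|v-(y-z)\|)\le\Delta,\qquad\sigma\|Ax-Az\|^q\le\|x-z\|^q-\|v\|^q\le\Delta^{q/2}.$$

The last step uses the subadditivity of $t\mapsto t^{q/2}$. Since $x-y=[v-(y-z)]+\mu(Ax-Az)$, one of these two summands has norm at least $\|x-y\|/2$. Thus (2.4) holds with the modulus

$$\psi(\varepsilon)=\min\{2\phi(\varepsilon/2),\ \sigma^{2/q}\varepsilon^2/(4\bar\lambda^2)\}.\qquad\square$$

## 5. CONCLUSION

Theorem 1.1 follows, under its original hypotheses, from inequality (3.2), a linear recursion and one minimization. The minimization is of the kind that earlier proofs already import through Reich's theorem. Performing it on the iterates makes their remaining stages, the interchange of limits and the selection of subsequences, unnecessary. Neither Banach limits nor weak compactness are used.

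The argument does need uniform convexity. We make no claim about the separate result [3, Theorem 3.2], which replaces that hypothesis by further conditions on the parameters.
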